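\documentclass[10pt,a4paper]{article}
\usepackage[margin=3.24cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\setlist[enumerate]{label=\rm(\roman*),leftmargin=2.4em,itemsep=3pt}

\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\oX}{\overline X}
\newcommand{\oS}{\overline S}
\newcommand{\So}{S_{\rm opt}}
\newcommand{\Sk}{S_{\rm KKT}}
\newcommand{\ER}{\exists\mathbb R}
\newcommand{\AR}{\forall\mathbb R}
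\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\sym}{sym}

\title{\Large\bf The complexity of verifying robust isolated calmness in spectral norm regularized convex matrix optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For convex problems regularized by the spectral norm, robust isolated calmness of the Karush-Kuhn-Tucker (KKT) mapping is known to be equivalent to two strict Robinson constraint qualifications. These conditions force the multiplier to be unique, and the optimal solution can be stable without them. We determine how hard it is to verify stability of the solution itself. Robust isolated calmness of the solution mapping, tilt stability, local uniqueness and Lipschitz stability are each complete for the universal theory of the reals, and hence coNP-hard. This is so even when the solution is unique and is supplied together with a strictly complementary multiplier. The same completeness holds for stable recovery by nuclear norm minimization. In contrast, robust isolated calmness of the KKT mapping is polynomial-time equivalent to the solvability of one strict linear matrix inequality. We also characterize robust isolated calmness of the solution mapping without uniqueness of multipliers. For equality constraints, this gives a polynomial-time test whenever the largest singular value of the solution has bounded multiplicity.

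\medskip
\noindent{\bf MSC codes:} 90C25, 90C31, 90C60, 68Q17
\end{abstract}

\section{Introduction}
We study the convex program
\begin{equation}\label{p}
\begin{array}{cl}
\min\limits_{X\in\Re^{m\times n}} & h(\cQ X)+\langle C,X\rangle+\|X\|_2\\
{\rm s.t.} & \cB X-b\in\cP.
\end{array}
\end{equation}
Here $h$ is a convex function of class $\mathcal C^2$, the operators $\cQ$ and $\cB$ are linear, $\cP\subseteq\Re^l$ is a polyhedral convex cone, and $\|X\|_2$ is the largest singular value of $X$. We write $\theta(X):=\|X\|_2$ and $f(X):=h(\cQ X)+\langle C,X\rangle$. The case $f=0$, $\cP=\{0\}$ is best approximation in the spectral norm, which includes the computation of Chebyshev polynomials of a matrix \cite{TT1998}.

Stability under perturbations underlies both error estimates and the linear convergence of algorithms \cite{HSZ2018}, so one wants conditions for it that can be checked at a given solution. For the KKT mapping, which contains the solution and its multipliers, such conditions are available. Strong regularity in linear semidefinite programming amounts to primal and dual nondegeneracy \cite{CS2008}. Ding, Sun and Zhang \cite{DSZ2017} characterize robust isolated calmness by the strict Robinson constraint qualification (SRCQ) and the second-order sufficient condition (SOSC). Cui and Sun \cite{CS2018} for the nuclear norm, and Yin, Chen and Zhang \cite{YCZ2024} for (\ref{p}), replace the SOSC by the SRCQ of the dual problem. Ease of verification is a stated motivation of \cite{YCZ2024}. Nghia and Pham \cite{NP2026} treat a wider class of regularizers.

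These KKT conditions require a unique multiplier. Often, however, only the matrix $X$ is of interest, and less is known about verifying its stability. Tilt stability \cite{PR1998} and full stability have explicit characterizations in conic programming under nondegeneracy \cite{MNR2015}. Tilt stability has one in nonlinear programming under weaker qualifications \cite{GM2015}. Lipschitz stability is characterized in \cite{CHNS2024} for regularized least squares, where the multiplier is again unique. For linearly constrained minimization of a regularizer, Nghia, Pham, Vo and Vu \cite{NPVV2026} characterize isolated calmness of the solution mapping through the tangent cone to a possibly nonconvex set. For analysis $\ell_1$ regularization they verify this condition by linear programming.

Can the stability of $X$ in (\ref{p}) always be verified by convex feasibility tests, as in \cite{YCZ2024}? We show that it cannot, under standard assumptions of complexity theory. Let $\AR$ denote the class of complements of problems in the existential theory of the reals. It contains coNP. Our main result, Theorem \ref{th-hard}, states that robust isolated calmness of the solution mapping, tilt stability, local uniqueness and Lipschitz stability are all $\AR$-complete. It is even NP-hard to distinguish an isolated calmness constant of order $n^2$ from the failure of calmness. For the KKT mapping, the corresponding distinction can be made in polynomial time (Theorem \ref{th-easy}). Theorem \ref{th-char} locates the difficulty: the solution mapping needs the SOSC at \emph{every} multiplier. Theorem \ref{th-nuc} extends the hardness to the nuclear norm.

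Earlier hardness results for pointwise conditions, such as \cite{MK1987,Coxson1994}, rely on nonconvexity or nonmonotonicity. The closest convex result that we know is due to Everink, Dong and Andersen \cite{EDA2024}. They prove that it is coNP-hard to decide whether certain polyhedral regularized regression problems are well posed for all observations. For polyhedral regularizers, isolated calmness at a given solution reduces to uniqueness \cite{NPVV2026}, whereas our instances always have a unique solution. Our reductions start from a theorem of Schaefer \cite{Schaefer2013}, and they use $2\times2$ minors to turn quadratic equations into bilinear ones, as in Hillar and Lim \cite{HL2013}. Theorem \ref{th-char} is a spectral norm counterpart of results of Robinson \cite{Rob1982} and Klatte \cite{Klatte2000} in nonlinear programming. Its proof follows lines familiar from \cite[Chapter 4]{BS00} and \cite{MS2019}.

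Section 2 fixes the stability notions and recalls some facts from complexity theory. Section 3 derives the properties of the spectral norm that we need and analyzes two families of approximation problems. Section 4 contains the characterization and the complexity theorems. Section 5 concludes.

We use the following notation.
\begin{itemize}
\item $\|\cdot\|$ is the Euclidean or Frobenius norm, $\mathbb B$ is its closed unit ball, and $\|\cdot\|_*$ is the nuclear norm.
\item $\cS^m$ is the space of symmetric $m\times m$ matrices, and $Z\succeq0$ means that $Z$ is symmetric positive semidefinite. We put $\sym(Z):=(Z+Z^T)/2$, and ${\rm Diag}(Z_1,Z_2)$ is a block diagonal matrix.
\item $\cT_D$, $\cN_D$ and $\Pi_D$ are the tangent cone, the normal cone and the projection for a closed convex set $D$.
\end{itemize}

\section{Notation and Preliminaries}
For $\delta=(\delta_1,\delta_2,\delta_3)$, let $\So(\delta)$ be the solution set of the canonically perturbed problem
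\begin{equation*}
\min\{f(X)-\langle\delta_1,X\rangle+\theta(X+\delta_3)\mid \cB X-b+\delta_2\in\cP\}.
\end{equation*}
Let $\Sk(\delta)$ be the set of all $(X,y,S)$ with
\begin{equation}\label{kkt}
\nabla f(X)+\cB^*y+S=\delta_1,\qquad y\in\cN_\cP(\cB X-b+\delta_2),\qquad S\in\partial\theta(X+\delta_3).
\end{equation}
This is the KKT mapping of \cite{YCZ2024} up to a linear change of variables. Since $\theta$ is finite and $\cP$ is polyhedral, $X\in\So(\delta)$ if and only if (\ref{kkt}) holds for some $(y,S)$. For fixed $\delta$, all solutions have the same multipliers.

\begin{definition}
A set-valued mapping $F$ is calm at the origin for $\bar v\in F(0)$, with constant $\kappa$, if there is a neighborhood $\mathcal V$ of $\bar v$ such that $F(\delta)\cap\mathcal V\subseteq F(0)+\kappa\|\delta\|\mathbb B$ for all small $\delta$. It is isolated calm if this holds with $\{\bar v\}$ in place of $F(0)$. It is robustly isolated calm if, in addition, $F(\delta)\cap\mathcal V\ne\emptyset$ for all small $\delta$.
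\end{definition}

Fix $\oX\in\So(0)$. Put $\bar z:=\cB\oX-b$, $\cA X:=(\cB X,X)$ and
\[
\cG:=\cN_\cP(\bar z)\times\partial\theta(\oX),\qquad
\cM:=\{\lambda=(y,S)\in\cG\mid \nabla f(\oX)+\cA^*\lambda=0\}.
\]
Thus $\cM$ is the multiplier set. The Robinson constraint qualification (RCQ) reads $\cN_\cP(\bar z)\cap\ker\cB^*=\{0\}$. It is equivalent to boundedness of $\cM$, and also to feasibility for all small $\delta_2$.

For $\lambda=(y,S)\in\cM$ we have $\partial\theta^*(S)=\{Y\mid\theta(Y)=\langle S,Y\rangle\}$. Define
\[
\cK(\lambda):=\big(\cT_\cP(\bar z)\cap y^\perp\big)\times\cT_{\partial\theta^*(S)}(\oX).
\]
We use the SRCQ and the SOSC at $\lambda$ in the respective forms
\begin{gather}
\cT_\cG(\lambda)\cap\ker\cA^*=\{0\},\label{srcq}\\
\nabla^2f(\oX)D=0,\quad\cA D\in\cK(\lambda)\quad\Longrightarrow\quad D=0.\label{sosc}
\end{gather}
Condition (\ref{srcq}) is the polar form of the usual SRCQ. In the usual SOSC, the Hessian term and the curvature term are both nonnegative, and (\ref{sosc}) says that they have no common nonzero root in the critical cone; see \cite[Proposition 16]{Ding2017} and \cite[Proposition 3.2]{YCZ2024}. Our proofs use only (\ref{srcq}) and (\ref{sosc}).

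\begin{proposition}\label{persist}
Suppose that $\So(0)=\{\oX\}$ and the RCQ holds. Then the sets $\Sk(\delta)$ are nonempty and uniformly bounded for small $\delta$, and their limit points as $\delta\to0$ lie in $\{\oX\}\times\cM$. When $\delta_2=0$, nonemptiness does not require the RCQ.
\end{proposition}
\begin{proof}
Hoffman's bound gives feasible points $X_\delta\to\oX$. If $\delta_2=0$, take $X_\delta=\oX$. Fix $\varepsilon>0$. By compactness, for small $\delta$ every feasible point at distance $\varepsilon$ from $\oX$ has a larger objective value than $X_\delta$. By convexity, solutions exist and lie in $\oX+\varepsilon\mathbb B$. For $z$ near $\bar z$ we have $\cN_\cP(z)\subseteq\cN_\cP(\bar z)$, and the RCQ gives $\|y\|\le c\|\cB^*y\|$ on the latter cone. As $\|S\|_*\le1$, the multipliers are bounded. Now pass to the limit in (\ref{kkt}).
\end{proof}

We work in the bit model of computation. The class $\ER$ consists of the problems that reduce in polynomial time to deciding an existential first-order sentence over the reals with integer coefficients, and $\AR$ consists of their complements. One has ${\rm NP}\subseteq\ER\subseteq{\rm PSPACE}$; see \cite{SS2017}. We need three known facts.

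\begin{proposition}\label{facts}
\begin{enumerate}
\item Given $A_1,\dots,A_s\in\mathbb Z^{m\times m}$ with $m\ge3$, it is $\ER$-complete to decide whether the following system is solvable:
\begin{equation}\label{quad}
x^TA_1x=\dots=x^TA_sx=0,\qquad x\in\Re^m\setminus\{0\}.
\end{equation}
\item Given an existential formula $\Phi(\varepsilon)$ with integer polynomials of bounded degree, deciding whether it holds for all sufficiently small $\varepsilon>0$ is in $\ER$.
\item First-order sentences over the reals with a fixed number of variables and densely encoded integer polynomials can be decided in polynomial time.
\end{enumerate}
\end{proposition}
\begin{proof}
By \cite[Lemma 3.9]{Schaefer2013}, it is $\ER$-complete to decide whether integer polynomials of degree at most two have a common zero $\xi$ in the unit ball. Homogenize them with a variable $\xi_0$, and add the form $\xi_0^2-\|\xi\|^2-\eta^2$ with a new variable $\eta$. This gives (i).

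Part (ii) is from \cite[Section 9]{BC2009}. Indeed, by effective quantifier elimination \cite{Renegar1992}, the truth value of $\Phi$ is constant on $(0,2^{-2^q}]$, where $q$ is polynomial in the length of $\Phi$. The right endpoint is defined by $q$ squarings. Part (iii) is contained in \cite[Theorem 1.1]{Renegar1992}.
\end{proof}

Finally, SLMI denotes the problem of deciding whether a subspace of $\cS^p$, given by a rational basis, contains a positive definite matrix. By separation, a subspace $\mathcal V$ does so if and only if $\mathcal V^\perp$ contains no nonzero positive semidefinite matrix. Hence SLMI lies in $\ER\cap\AR$.

\section{Variational Properties of Spectral Norm Approximation}
We first describe the cones in (\ref{srcq}) and (\ref{sosc}) without singular value decompositions, so that rational data give rational descriptions. We then encode (\ref{quad}) in two approximation problems.

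For $X\neq0$, Watson's formula \cite{Watson1992} can be written as
\begin{equation}\label{sub}
\partial\theta(X)=\{HX/\theta(X)\mid H\succeq0,\ \tr H=1,\ (\theta(X)^2I-XX^T)H=0\}.
\end{equation}
If $\oX\ne0$, let $\rho:=\theta(\oX)$, let $R$ be the orthogonal projector onto $\ker(\rho^2I-\oX\,\oX^T)$, and let $O:=R\oX/\rho$. Then $OO^T=R$, $\oX O^T=\rho R$ and
\[
\partial\theta(\oX)=\{HO\mid H\succeq0,\ RH=H,\ \tr H=1\}.
\]

\begin{proposition}\label{var}
Let $S\in\partial\theta(\oX)$. Then the following statements hold.
\begin{enumerate}
\item There is $c>0$ such that $\dist(S',\partial\theta(\oX))\le c\|X-\oX\|$ for all $X$ near $\oX$ and all $S'\in\partial\theta(X)$.
\item Suppose that $\partial\theta(\oX)\ni S_k\to S$, $t_k\downarrow0$ and $D_k\to D$. If $Y_k:=\oX+t_kD_k$ satisfies $\theta(Y_k)-\langle S_k,Y_k\rangle=o(t_k^2)$, then $D\in\cT_{\partial\theta^*(S)}(\oX)$.
\item Let $\oX\ne0$ and $S=HO$ as above. Let $R_1$ be the orthogonal projector onto the range of $H$, and let $R_2:=R-R_1$. Then
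\begin{equation}\label{cone1}
\cT_{\partial\theta(\oX)}(S)=\{H'O\mid H'\in\cS^m,\ RH'=H',\ \tr H'=0,\ R_2H'R_2\succeq0\}.
\end{equation}
Moreover, $D\in\cT_{\partial\theta^*(S)}(\oX)$ if and only if, with $\tau=\langle S,D\rangle$,
\begin{equation}\label{cone2}
H(D-\tau O)=0,\qquad(DO^T-\tau I)H=0,\qquad R\big(\tau I-\sym(DO^T)\big)R\succeq0.
\end{equation}
\end{enumerate}
\end{proposition}
\begin{proof}
If $\oX=0$, then (i) follows from $\partial\theta(X)\subseteq\partial\theta(0)$. In (ii) we get $\theta(D)=\langle S,D\rangle$, so $D$ lies in the cone $\partial\theta^*(S)$. Assume from now on that $\oX\ne0$.

For (i), write $S'=H'X/\theta(X)$ as in (\ref{sub}) and put $t=\|X-\oX\|$. Then $(\rho^2I-\oX\,\oX^T)H'$, and hence $(I-R)H'$, has norm at most a constant times $t$. So the subgradient $RH'O/\tr(RH'R)$ at $\oX$ is within a constant times $t$ of $S'$.

Formula (\ref{cone1}) is the usual formula for the tangent cone to the positive semidefinite matrices of trace one.

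Next, write $H=\sum_ih_iu_iu_i^T$ with orthonormal $u_i$ in the range of $R$, and put $v_i=O^Tu_i$. If $\theta(Y)=r$, then both $\|Yv_i-ru_i\|^2$ and $\|Y^Tu_i-rv_i\|^2$ are at most $2r(r-u_i^TYv_i)$. Summing with the weights $h_i$ gives
\begin{equation}\label{gap}
\max\big\{\|(YO^T-rI)H^{1/2}\|^2,\ \|H^{1/2}(Y-rO)\|^2\big\}\le2r\big(r-\langle HO,Y\rangle\big).
\end{equation}
In the situation of (ii), apply (\ref{gap}) to $Y_k$ and $S_k=H_kO$. Here $H_k=S_kO^T\to H$, and $\theta(Y_k)=\rho+t_k\tau+o(t_k)$ with $\tau:=\theta'(\oX;D)$. The two matrices on the left of (\ref{gap}) vanish at $(Y,r)=(\oX,\rho)$. Dividing by $t_k^2$ and taking limits, we obtain the two equations in (\ref{cone2}). The first gives $\tau=\langle S,D\rangle$. The inequality in (\ref{cone2}) holds because $\theta'(\oX;D)$ is the largest eigenvalue of the compression of $\sym(DO^T)$ to the range of $R$. Taking $S_k=S$, we see in particular that every $D\in\cT_{\partial\theta^*(S)}(\oX)$ satisfies (\ref{cone2}).

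Conversely, let $D$ satisfy (\ref{cone2}) and put $Y_t=\oX+tD$. Then $\theta(Y_t)=\rho+t\tau+o(t)$ and
\[
Y_t=(\rho+t\tau)R_1O+Z_t,\qquad Z_t:=(I-R_1)Y_t,\qquad Z_t(R_1O)^T=0.
\]
The matrices $R_1O$ and $Z_t$ have orthogonal row spaces and orthogonal column spaces, and $\theta(Z_t)\le\theta(Y_t)$. Therefore $\theta(Y_t)R_1O+Z_t$ belongs to $\partial\theta^*(S)$. It is within $o(t)$ of $Y_t$, so $D$ is a tangent direction. This proves (ii) and (iii).
\end{proof}

Given $A_1,\dots,A_s$ as in Proposition \ref{facts}(i), define an injective linear map $M:\Re^m\to\Re^{m\times p}$, with $p=s+m(m-1)/2$, by listing its columns:
\[
M(x):=\big[\,A_1x\ \ \cdots\ \ A_sx\ \ (x_je_i-x_ie_j)_{i<j}\,\big].
\]
Put $\gamma:=\min\{\|M(x)^Tu\|\mid\|M(x)\|=\|u\|=1\}$.

\begin{proposition}\label{pencil}
\begin{enumerate}
\item We have $\gamma=0$ if and only if (\ref{quad}) is solvable. Every solution $x$ satisfies $M(x)^Tx=0$.
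\item If $x\ne0$ and $\ker M(x)\subseteq\ker M(x')$, then $x'$ is a multiple of $x$.
\item For matrices $A_i$ with entries in $\{0,\pm1\}$, it is NP-hard to distinguish $\gamma=0$ from $\gamma^2\ge\big(10^4m^2(4s+m)\big)^{-1}$.
\end{enumerate}
\end{proposition}
\begin{proof}
Part (i) follows from
\begin{equation}\label{lagr}
\|M(x)^Tu\|^2=\sum_{i=1}^s(u^TA_ix)^2+\|x\|^2\|u\|^2-\langle x,u\rangle^2.
\end{equation}

For (ii), the last group of columns shows that $\Omega x=0$ implies $\Omega x'=0$ for every skew-symmetric $\Omega$. Let $v$ be the component of $x'$ orthogonal to $x$. As $m\ge3$, there is $w\ne0$ orthogonal to $x$ and $v$. The choice $\Omega=wv^T-vw^T$ gives $\|v\|^2w=0$, so $v=0$.

For (iii) we use one-in-three satisfiability without negations, which is NP-complete \cite[Problem LO4]{GJ1979}. Let the variables be indexed by $1,\dots,m-1$. Take the matrices $e_ie_i^T-e_me_m^T$ for $i<m$, and the matrix $e_m(e_i+e_j+e_k+e_m)^T$ for each clause $\{i,j,k\}$. A satisfying assignment, written with signs $\pm1$ and completed by $x_m=1$, solves (\ref{quad}).

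Conversely, suppose that unit vectors $x,u$ satisfy $\|M(x)^Tu\|\le\eta:=1/(100m)$. By (\ref{lagr}) we may assume $\|x-u\|\le\sqrt2\eta$. Since $\|A_i\|_2\le2$, we get $|x^TA_ix|\le4\eta$ for all $i$, and so $x_m^2\ge1/m-4\eta=96\eta$. Thus $\xi=x/x_m$ satisfies $|\xi_i^2-1|\le1/24$ for all $i$, and $|\xi_i+\xi_j+\xi_k+1|\le1/24$ for each clause. Rounding each $\xi_i$ to its sign changes it by at most $1/24$, and therefore yields a satisfying assignment. As $\|M(x)\|^2\le4s+m$ for unit $x$, an unsatisfiable formula gives the stated lower bound.
\end{proof}

We now construct the first family. For $z\in\Re^m$ let $N(z):=[\,z\ \ z_1I_m\ \cdots\ z_mI_m\,]$, so that $N(z)N(z)^T=zz^T+\|z\|^2I$. With $n=m+p+1+m^2$, put
\[
\cL:=\{[\,0_{m\times m}\ \ M(x)\ \ N(z)\,]\mid x,z\in\Re^m\}\subseteq\Re^{m\times n},\qquad\oX:=[\,I_m\ \ 0\ \ 0\,].
\]
Each coordinate of $(x,z)$ occurs, up to sign, as an entry of $[\,0\ M(x)\ N(z)\,]$. Fix one such position for each coordinate and call it a pivot. Given $X$, subtract the element of $\cL$ with the same pivot entries, and let $\cB X$ list the nonpivot entries of the difference. Then $\ker\cB=\cL$, and filling the pivots with zeros defines an isometric right inverse $\cB^-$ of $\cB$. If the $A_i$ have entries in $\{0,\pm1\}$, then so do $\cB$ and $\cB\oX$. Consider
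\begin{equation}\label{fam1}
\min\{\theta(X)\mid\cB X=\cB\oX\}.
\end{equation}
The RCQ holds. Since $\theta(\oX+D)^2=1+\theta(D)^2$ for $D\in\cL$, the unique solution is $\oX$, and the objective grows quadratically around it. The matrix $\oS=\oX/m$ is orthogonal to $\cL$ and lies in the relative interior of $\partial\theta(\oX)$. It therefore gives a rational, strictly complementary multiplier.

\begin{proposition}\label{first}
The following statements hold for problem (\ref{fam1}).
\begin{enumerate}
\item Let $\gamma>0$ and $\kappa:=5\max\{\gamma^{-2},m+1\}$. Near the origin, $\So$ is single-valued, satisfies $\|\So(\delta)-\oX\|\le\kappa\|\delta\|$, and is $\kappa$-Lipschitz in $\delta_1$.
\item Let $\gamma=0$. Then $\So(\delta)$ has diameter at least $\|\delta\|^{1/2}$ along a ray of perturbations $\delta=(0,\delta_2,0)$, and $\Sk$ fails to be calm at the origin for some KKT point. Moreover, $\So(\delta_1,0,0)$ contains a nontrivial segment for arbitrarily small $\delta_1$.
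\end{enumerate}
\end{proposition}
\begin{proof}
(i) Put $\mu=5/\kappa\le1$. Since $\|N(z)\|^2=(m+1)\|z\|^2$,
\begin{equation}\label{mu}
\|D^Tu\|^2\ge\mu\|D\|^2\qquad\text{for all }D\in\cL\text{ and all unit vectors }u.
\end{equation}
For $X\in\So(\delta)$ write $Y:=X+\delta_3=\oX+E+D$, where $D\in\cL$ and $E=\delta_3-\cB^-\delta_2$. By Proposition \ref{persist}, for small $\delta$ solutions exist and satisfy $0<\theta(Y)\le2$. By (\ref{kkt}) and (\ref{sub}), there is $H\succeq0$ of trace one such that $HY-\theta(Y)\delta_1$ is orthogonal to $\cL$. Take the inner product with $D$ and use $\oX D^T=0$ and (\ref{mu}):
\[
\mu\|D\|^2\le\langle HD,D\rangle=\theta(Y)\langle\delta_1,D\rangle-\langle HE,D\rangle\le4\|\delta\|\|D\|.
\]
Hence $\|X-\oX\|\le\|D\|+\|\delta_2\|\le\kappa\|\delta\|$.

For fixed $E$, consider the following function on $\cL$:
\[
\varphi(D):=\theta(\oX+E+D)^2=\max_{\|u\|=1}\|(\oX+E+D)^Tu\|^2.
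\]
By (\ref{mu}), $\varphi-\mu\|\cdot\|^2$ is convex. At a solution, $2\theta(Y)\Pi_\cL(\delta_1)$ is a subgradient of $\varphi$. If $Y$ and $Y'$ come from solutions for $(\delta_1,\delta_2,\delta_3)$ and $(\delta_1',\delta_2,\delta_3)$, strong monotonicity gives
\[
\mu\|Y-Y'\|\le\|\theta(Y)\delta_1-\theta(Y')\delta_1'\|\le2\|\delta_1-\delta_1'\|+\|\delta_1'\|\|Y-Y'\|.
\]
For $\|\delta_1'\|\le\mu/2$ this proves both uniqueness and the Lipschitz estimate.

(ii) Let $x$ be a unit solution of (\ref{quad}), and put $G:=M(x)/\theta(M(x))$. Then $G^Tx=0$. For $\varepsilon>0$ and $\sigma^2\le2\varepsilon$, the matrix $X=[\,I+\varepsilon xx^T\ \ \sigma G\ \ 0\,]$ satisfies
\[
XX^T=I+(2\varepsilon+\varepsilon^2)xx^T+\sigma^2GG^T.
\]
So $\theta(X)=1+\varepsilon$, and $S=[\,xx^T\ 0\ 0\,]$ belongs to $\partial\theta(X)\cap\cL^\perp$. Let $y$ solve $\cB^*y=-S$. Then $(X,y,S)\in\Sk(0,-\varepsilon\cB S,0)$, and $\|\cB S\|=1$. Varying $\sigma$ proves the assertion on the diameter. Taking $\sigma=\sqrt{2\varepsilon}$ and $\varepsilon\downarrow0$ shows that $\Sk$ is not calm for $(\oX,y,S)$.

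Finally, fix $t>0$ and put $\alpha=2t/\sqrt{1+2t^2}$. Let $\delta_1$ have $\alpha x$ as the first column of its third block and zeros elsewhere. At a feasible point $[\,I\ M(x')\ N(z)\,]$ the tilted objective is at least
\[
\sqrt{1+2\|z\|^2}-\alpha\langle x,z\rangle,
\]
and this convex function is minimized at $z=tx$. The bound is attained at $[\,I\ \ \sigma G\ \ N(tx)\,]$ whenever $|\sigma|\le t$. All these matrices are therefore solutions, and $\delta_1\to0$ as $t\downarrow0$.
\end{proof}

The second family uses the matrices $M(x)$ as constraint normals. Append a zero column, define $\cB:\Re^{m\times(p+1)}\to\Re^m$ by $\cB^*w=[\,M(w)\ \ 0\,]$, and consider
\begin{equation}\label{fam2}
\min\{\theta(X)\mid\cB X=0\}.
\end{equation}
The operator $\cB$ is onto, $\oX=0$ is the unique solution, and the zero multiplier is strictly complementary.

\begin{proposition}\label{second}
If $\gamma>0$, then the mapping $\So$ of (\ref{fam2}) is single-valued and Lipschitz continuous near the origin. If $\gamma=0$, then $\So(0,\delta_2,0)$ contains a nontrivial segment for arbitrarily small $\delta_2$.
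\end{proposition}
\begin{proof}
With $Y=X+\delta_3$ and $\beta=\cB\delta_3-\delta_2$, the perturbed problem is to minimize $\theta(Y)-\langle\delta_1,Y\rangle$ subject to $\cB Y=\beta$. Its solution set $Y(\delta_1,\beta)$ is positively homogeneous in $\beta$, and $Y(\delta_1,0)=\{0\}$ if $\|\delta_1\|_*<1$.

Let $\gamma>0$, so that every nonzero $\cB^*w$ has full row rank. Near such a matrix $S$, the function $\nu:=\|\cdot\|_*$ is smooth, with $\nabla\nu(S)=(SS^T)^{-1/2}S$. If $\nu(S)=1$, then $\partial\theta^*(S)$ is the ray spanned by $\nabla\nu(S)$. Hence, for $\delta_1=0$ and $\|\beta\|=1$, the KKT conditions provide a solution $(w,r)$ with $r>0$ of
\begin{equation}\label{smooth}
r\,\cB\nabla\nu(\delta_1+\cB^*w)=\beta,\qquad\nu(\delta_1+\cB^*w)=1.
\end{equation}

We claim that the Jacobian of (\ref{smooth}) in $(w,r)$ is nonsingular there. Let $(w',r')$ be in its kernel, and put $S=\cB^*w$ and $S'=\cB^*w'$. Then
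\[
r\,\cB\nabla^2\nu(S)S'+r'\cB\nabla\nu(S)=0,\qquad\langle\nabla\nu(S),S'\rangle=0.
\]
Pairing the first equation with $w'$ gives $\langle S',\nabla^2\nu(S)S'\rangle=0$, so $\nabla^2\nu(S)S'=0$ by convexity. Differentiating the identity $S=(SS^T)^{1/2}\nabla\nu(S)$ in the direction $S'$ now shows that $S'=H'\nabla\nu(S)$ for some matrix $H'$. Thus $\ker S\subseteq\ker S'$, and $w'$ is a multiple of $w$ by Proposition \ref{pencil}(ii). Since $\langle\nabla\nu(S),S\rangle=1$, we get $w'=0$, and then $r'=0$.

By the implicit function theorem, (\ref{smooth}) has a smooth solution for nearby $(\delta_1,\beta)$. It gives the optimal matrix $r\nabla\nu(\delta_1+\cB^*w)$. Any optimal matrix shares the multiplier, so it lies on the same ray, and the constraint determines it. By compactness of the unit sphere, $Y(\cdot,\cdot)$ is single-valued and smooth on a neighborhood of $\{\|\delta_1\|\le\varepsilon,\ \|\beta\|=1\}$ for some $\varepsilon>0$. By homogeneity, its derivative is bounded on $\{\|\delta_1\|\le\varepsilon,\ 0<\|\beta\|\le1\}$, and it is continuous where $\beta=0$. It is therefore Lipschitz continuous near the origin.

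Let $\gamma=0$, and let $x$ be a unit solution of (\ref{quad}). Let $U\Sigma V^T$ be a compact singular value decomposition of $S=\cB^*x/\|\cB^*x\|_*$. Then $U^Tx=0$ and $V^Te_{p+1}=0$. For $|\sigma|\le1$, the matrices $Y_\sigma=UV^T+\sigma xe_{p+1}^T$ satisfy $\theta(Y_\sigma)=1=\langle S,Y_\sigma\rangle$ and $\cB Y_\sigma=\cB Y_0$. Hence $tY_\sigma\in Y(0,t\cB Y_0)$ for all $t>0$.
\end{proof}

\section{The Complexity of Robust Isolated Calmness}
We first characterize robust isolated calmness of $\So$. We then identify the cases that can be verified efficiently, and finally prove that the general case is hard.

\begin{theorem}\label{th-char}
Let $\oX$ be an optimal solution of (\ref{p}). Then the following statements are equivalent:
\begin{itemize}
\item[(a)] $\So$ is robustly isolated calm at the origin for $\oX$.
\item[(b)] There is $\kappa>0$ such that $\emptyset\ne\Sk(\delta)\subseteq(\{\oX\}\times\cM)+\kappa\|\delta\|\mathbb B$ for all small $\delta$.
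\item[(c)] The RCQ holds, the SOSC (\ref{sosc}) holds at every $\lambda\in\cM$, and there is $\kappa>0$ such that
\begin{equation}\label{meb}
\dist(\lambda,\cM)\le\kappa\|\nabla f(\oX)+\cA^*\lambda\|\qquad\text{for all }\lambda\in\cG.
\end{equation}
\end{itemize}
In particular, $\Sk$ is (robustly) isolated calm at the origin for $(\oX,\bar\lambda)$ if and only if (\ref{srcq}) and (\ref{sosc}) hold at $\bar\lambda$.
\end{theorem}
\begin{proof}
``(a)$\Longrightarrow$(c)''. Convexity gives $\So(0)=\{\oX\}$, and feasibility for small $\delta$ gives the RCQ. Let $\kappa$ be a constant of isolated calmness. Fix $\lambda\in\cG$ and put $e=\lambda-\Pi_\cM(\lambda)$. By Proposition \ref{persist}, for small $t>0$ there is $(X_t,\lambda_t)\in\Sk(0,te)$. Along a sequence $t\downarrow0$ we have
\[
\lambda_t\to\hat\lambda\in\cM,\qquad(X_t-\oX)/t\to D,\qquad\|D\|\le\kappa\|e\|.
\]
Monotonicity of $\cN_\cP\times\partial\theta$ gives $\langle\lambda_t-\lambda,\cA(X_t-\oX)+te\rangle\ge0$. Dividing by $t$ and using the projection inequality, we obtain
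\[
\|e\|^2\le\langle\lambda-\hat\lambda,e\rangle\le-\langle\cA^*(\lambda-\hat\lambda),D\rangle\le\kappa\|e\|\,\|\nabla f(\oX)+\cA^*\lambda\|.
\]
This is (\ref{meb}).

Now let $\lambda\in\cM$, $D\in\Re^{m\times n}$ and $\zeta\in\cK(\lambda)$. By the definition of $\cK(\lambda)$ and the polyhedrality of $\cP$, there are $t_k\downarrow0$ and $\zeta_k\to\zeta$ with
\begin{equation}\label{move}
(\oX+t_kD,\lambda)\in\Sk\big(\nabla f(\oX+t_kD)-\nabla f(\oX),\ t_k(\zeta_k-\cA D)\big).
\end{equation}
Isolated calmness therefore yields
\begin{equation}\label{qsosc}
\|D\|\le\kappa\big(\|\nabla^2f(\oX)D\|+\dist(\cA D,\cK(\lambda))\big),
\end{equation}
which implies (\ref{sosc}).

``(c)$\Longrightarrow$(b)''. Let $(X,\lambda)\in\Sk(\delta)$ with $X$ near $\oX$ and $\delta$ small. By Proposition \ref{var}(i), polyhedrality and (\ref{kkt}), both $\dist(\lambda,\cG)$ and $\|\nabla f(\oX)+\cA^*\lambda\|$ are bounded by a multiple of $\|X-\oX\|+\|\delta\|$. Applying (\ref{meb}) to $\Pi_\cG(\lambda)$ gives
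\begin{equation}\label{mult}
\dist(\lambda,\cM)\le c\,(\|X-\oX\|+\|\delta\|).
\end{equation}

Suppose that $\So$ is not isolated calm. Then there are $(X_k,\lambda_k)\in\Sk(\delta^k)$ with $0<t_k:=\|X_k-\oX\|\to0$ and $\|\delta^k\|=o(t_k)$. Write $\lambda_k=(y_k,S_k)$ and $\hat\lambda_k=(\hat y_k,\widehat S_k)=\Pi_\cM(\lambda_k)$. As $\cM$ is compact, we may assume that both sequences converge to some $\lambda=(y,S)\in\cM$, and that $(X_k-\oX)/t_k\to D\ne0$. Put $z_k=\cB X_k-b+\delta_2^k$ and $Y_k=X_k+\delta_3^k$. By (\ref{kkt}) and (\ref{mult}),
\begin{multline*}
\langle\nabla f(X_k)-\nabla f(\oX),X_k-\oX\rangle+\langle y_k-\hat y_k,z_k-\bar z\rangle+\langle S_k-\widehat S_k,Y_k-\oX\rangle\\
=\langle\delta_1^k,X_k-\oX\rangle+\langle\lambda_k-\hat\lambda_k,(\delta_2^k,\delta_3^k)\rangle=o(t_k^2).
\end{multline*}
The three terms on the left are nonnegative, so each is $o(t_k^2)$. The first gives $\nabla^2f(\oX)D=0$. The third is at least $\theta(Y_k)-\langle\widehat S_k,Y_k\rangle\ge0$, so $D\in\cT_{\partial\theta^*(S)}(\oX)$ by Proposition \ref{var}(ii). For large $k$, the vector $y_k$ is normal to $\cP$ at both $z_k$ and $\bar z$, whence $\cB D\in\cT_\cP(\bar z)\cap y^\perp$. This contradicts (\ref{sosc}) at $\lambda$.

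Thus $\So$ is isolated calm and $\So(0)=\{\oX\}$. Proposition \ref{persist} and (\ref{mult}) give (b). The implication (b)$\Longrightarrow$(a) is immediate.

For the last assertion, if $\Sk$ is isolated calm, then the convex set $\Sk(0)$ is a singleton. So the RCQ holds, and Proposition \ref{persist} gives (b). Hence isolated calmness of $\Sk$, robust or not, is equivalent to (b) together with $\cM=\{\bar\lambda\}$. Finally, (\ref{srcq}) at $\bar\lambda$ is equivalent to a bound
\begin{equation}\label{qsrcq}
\|w\|\le\kappa\|\cA^*w\|\qquad\text{for all }w\in\cT_\cG(\bar\lambda),
\end{equation}
and hence to (\ref{meb}) together with $\cM=\{\bar\lambda\}$.
\end{proof}

\begin{remark}
The last assertion is the criterion of \cite{DSZ2017} and \cite[Theorem 4.4, (a)$\Leftrightarrow$(c)]{YCZ2024}. We do not use the variant in \cite[Theorem 4.3]{YCZ2024}, which tests only critical directions with $\theta'(\oX;D)=0$. That variant needs a further hypothesis: its conditions hold at $\oX=1$ for the scalar problem $\min\{|X|-X\}$, whose solution set is a half-line.
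\end{remark}

An \emph{instance} consists of rational data for (\ref{p}), with $h$ quadratic and $\cP=\{0\}^{l_1}\times\Re_+^{l_2}$, together with a rational KKT point $(\oX,\bar\lambda)$. Here $\bar\lambda=(\bar y,\oS)$, and we require $\oX\ne0$ or $\oS=0$. If $\oX\ne0$, then $\rho=\langle\oS,\oX\rangle$ is rational. So are $R$, $O$, $H=\oS O^T$, $R_1$ and $R_2$, and all are computable in polynomial time. In particular, one can check in polynomial time that an input is an instance.

\begin{theorem}\label{th-easy}
\begin{enumerate}
\item Deciding whether $\Sk$ is robustly isolated calm at the origin for $(\oX,\bar\lambda)$ is polynomial-time many-one equivalent to SLMI.
\item Given an instance and an integer $\kappa\ge1$, one can distinguish isolated calmness of $\Sk$ with constant $\kappa$ from the failure of isolated calmness, in time polynomial in the size of the instance and $\log\kappa$.
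\item Fix $r$. Consider instances with $\cP=\{0\}$ in which $\oX\ne0$ and the largest singular value of $\oX$ has multiplicity $r$. For these, robust isolated calmness of $\So$ at the origin for $\oX$ can be decided in polynomial time.
\end{enumerate}
\end{theorem}
\begin{proof}
By Proposition \ref{var}(iii), each of the cones $\cT_\cG(\bar\lambda)$ and $\cK(\bar\lambda)$ has the form
\begin{equation}\label{form}
\{\zeta\in\mathcal E\mid\Lambda\zeta\succeq0\}.
\end{equation}
Here $\mathcal E$ is a rational subspace and $\Lambda$ is a rational linear map from $\mathcal E$ to block diagonal symmetric matrices, both computable in polynomial time. The polyhedral factors contribute blocks of size one. If $\oX=\oS=0$, the matrix factors are the whole space and $\{0\}$, respectively.

(i) By Theorem \ref{th-char}, we must decide whether $(w,D)=0$ is the only solution of
\begin{equation}\label{system}
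w\in\cT_\cG(\bar\lambda),\qquad\cA^*w=0,\qquad\nabla^2f(\oX)D=0,\qquad\cA D\in\cK(\bar\lambda).
\end{equation}
The solution set again has the form (\ref{form}). Such a cone is $\{0\}$ if and only if $\Lambda$ is injective and $(\Lambda\mathcal E)^\perp$ contains a positive definite matrix. This is a reduction to SLMI.

Conversely, let $\mathcal V\subseteq\cS^p$ be a rational subspace. Choose a rational $\cQ$ on $\Re^{(p+1)\times(p+1)}$ with kernel $\{{\rm Diag}(0,Z)\mid Z\in\mathcal V^\perp\}$, where the complement is taken in $\cS^p$. Consider the unconstrained problem
\[
\min\ \tfrac12\|\cQ(X-I)\|^2-X_{11}+\theta(X),\qquad\oX=I,\quad\oS=e_1e_1^T.
\]
The SRCQ is automatic. By (\ref{cone2}), the SOSC says that no nonzero $Z\in\mathcal V^\perp$ satisfies $-Z\succeq0$. This means that $\mathcal V$ contains a positive definite matrix.

(ii) In each of the two descriptions (\ref{form}), there is a rational $e\in\mathcal E$ such that $\Lambda e$ is an orthogonal projector whose range contains the range of every $\Lambda\zeta$. For (\ref{cone1}) take $(R_2-\tr(R_2)H)O$. For (\ref{cone2}) take $R_1O$, noting that the two equations there allow $R$ to be replaced by $R_2$ in the inequality. For the blocks of size one take $\pm1$. Consequently,
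\[
\zeta\mapsto\dist(\zeta,\mathcal E)+\|e\|\max\{0,-\lambda_{\min}(\Lambda\Pi_{\mathcal E}(\zeta))\}
\]
is convex, vanishes exactly on the cone, and dominates the distance to it. Call these two functions $\psi_1$ and $\psi_2$, and put
\[
\psi(w,D):=\psi_1(w)+\|\cA^*w\|+\|\nabla^2f(\oX)D\|+\psi_2(\cA D).
\]
This function is convex and positively homogeneous, and it can be evaluated to any precision in polynomial time. If isolated calmness fails, then $\psi$ has a nonzero root by (\ref{system}).

Suppose that $\Sk$ is isolated calm with constant $\kappa$. Then (\ref{move}) gives (\ref{qsosc}) at $\bar\lambda$. Also, $(\oX,\lambda)\in\Sk(\cA^*(\lambda-\bar\lambda),0,0)$ for all $\lambda\in\cG$, which gives (\ref{qsrcq}). Let $a$ be a rational upper bound of polynomial size for the operator norm of $\cA$. The two inequalities imply
\[
\psi(w,D)\ge\frac{\|w\|+\|D\|}{\kappa(1+a)}.
\]
It now suffices to minimize $\psi$ over each facet of the cube $\{\|(w,D)\|_\infty\le1\}$ with accuracy $1/(3\kappa(1+a))$. The ellipsoid method does this within the stated time \cite[Theorem 4.3.13]{GLS1988}.

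(iii) We test Theorem \ref{th-char}(c). The RCQ says that $\cB$ is onto; assume that it is. Let the columns of $T\in\mathbb Q^{m\times r}$ span the range of $R$. The subgradients at $\oX$ are the matrices $H_KO$, where $H_K=TKT^T$, $K\in\cS^r$, $K\succeq0$ and $\tr H_K=1$. Such a $K$ defines a multiplier exactly when
\[
g(K):=\Pi_{\ker\cB}(\nabla f(\oX)+H_KO)=0.
\]
Since $\cB^*$ is injective, (\ref{meb}) holds if and only if there is $c>0$ such that every such $K$ lies within $c\|g(K)\|$ of one that defines a multiplier. This is a first-order sentence whose number of variables depends only on $r$.

For $D\in\ker\cB\cap\ker\nabla^2f(\oX)$, the number $\tau$ in (\ref{cone2}) equals $-\langle\nabla f(\oX),D\rangle$ for every multiplier. For $K,Z\in\cS^r$, consider the following linear map of such $D$ and $\sigma\in\Re$:
\[
(D,\sigma)\mapsto\Big(H_K(D-\tau O),\ (DO^T-\tau I)H_K,\ T^T\big(\tau I-\sym(DO^T)\big)T-\sigma Z\Big).
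\]
By (\ref{cone2}), the SOSC fails at the multiplier given by $K$ if and only if this map is not injective for some $Z\succeq0$ of trace one. Indeed, a nonzero kernel element has $D\ne0$, and its sign can be chosen so that $\sigma\ge0$. The Gram determinant of the map is a polynomial of degree at most $2(mn+1)$ in the $r(r+1)$ variables $(K,Z)$. It can be computed in polynomial time by interpolation. Proposition \ref{facts}(iii) now decides both conditions.
\end{proof}

We come to the main result. It concerns the following properties of an instance.
\begin{itemize}[leftmargin=3em]
\item[(P1)] $\So$ is robustly isolated calm at the origin for $\oX$.
\item[(P2)] $\oX$ is tilt-stable, that is, $\So(\cdot,0,0)$ is single-valued and Lipschitz continuous near the origin.
\item[(P3)] $\So$ is single-valued near the origin.
\item[(P4)] $\So$ is single-valued and Lipschitz continuous near the origin.
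\end{itemize}

\begin{theorem}\label{th-hard}
\begin{enumerate}
\item Deciding any one of {\rm(P1)--(P4)} is $\AR$-complete. This remains true for instances in which $f=0$, $\cP=\{0\}$, $\cB$ is onto, $\oX$ is the unique solution, and $\oS$ lies in the relative interior of $\partial\theta(\oX)$.
\item Among such instances with all entries of $\cB$, $b$ and $\oX$ in $\{0,\pm1\}$, it is NP-hard to distinguish the following two cases:
\begin{itemize}
\item[(a)] {\rm(P1)--(P3)} hold, with constants at most $2\cdot10^5n^2$ in {\rm(P1)} and {\rm(P2)}, and $\Sk$ is calm at the origin for every KKT point.
\item[(b)] {\rm(P1)--(P3)} fail, $\So(\delta)$ has diameter at least $\|\delta\|^{1/2}$ along a ray, and $\Sk$ fails to be calm at the origin for some KKT point.
\end{itemize}
\end{enumerate}
\end{theorem}
\begin{proof}
We first prove membership in $\AR$. The relation $S\in\partial\theta(Y)$ holds if and only if there are a number $r\ge0$ and matrices $Z_1,Z_2\in\Re^{m\times m}$, $Z_3\in\Re^{n\times m}$ with
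\[
r^2I-YY^T=Z_1Z_1^T,\qquad S=Z_2Z_3^T,\qquad\|Z_2\|^2+\|Z_3\|^2\le2,\qquad\langle S,Y\rangle=r.
\]
By (\ref{kkt}), the relation $X\in\So(\delta)$ is therefore given by an existential formula of polynomial size. The RCQ is necessary for (P1), (P3) and (P4), and it can be checked by linear programming. Once it has been checked in those three cases, Proposition \ref{persist} shows that the property fails if and only if the corresponding statement below holds for all small $\varepsilon>0$.
\begin{itemize}
\item For (P1): there are $\delta$ and $X\in\So(\delta)$ with $\|\delta\|<\varepsilon\|X-\oX\|\le\varepsilon^2$.
\item For (P3): some $\So(\delta)$ with $\|\delta\|\le\varepsilon$ has two distinct elements.
\item For (P4): there are $\delta,\delta'\in\varepsilon\mathbb B$, $X\in\So(\delta)$ and $X'\in\So(\delta')$ with $\|\delta-\delta'\|<\varepsilon\|X-X'\|$.
\item For (P2): the statement for (P4), with the last two components of $\delta$ and $\delta'$ equal to zero.
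\end{itemize}
By Proposition \ref{facts}(ii), the failure of each property is in $\ER$.

For hardness, start from the system (\ref{quad}). Problems (\ref{fam1}) and (\ref{fam2}), with their strictly complementary KKT points, are constructed from it in polynomial time. By Propositions \ref{pencil}(i) and \ref{first}, each of (P1)--(P3) holds for (\ref{fam1}) exactly when (\ref{quad}) has no solution. By Proposition \ref{second}, the same is true of (P4) for (\ref{fam2}). Proposition \ref{facts}(i) completes the proof of (i).

For (ii), build (\ref{fam1}) from the matrices in Proposition \ref{pencil}(iii). If $\gamma=0$, then Proposition \ref{first}(ii) gives (b). Otherwise $\gamma^{-2}\le4\cdot10^4n^2$, because $m^2\le n$ and $4s+m\le4n$. Proposition \ref{first}(i) and Theorem \ref{th-char} then give (a).
\end{proof}

\begin{remark}
Semidefinite feasibility lies in $\ER\cap\AR$ by Ramana's duality theory \cite{Ramana1997}. Hence, unless $\ER=\AR$, none of {\rm(P1)--(P4)} is equivalent to a polynomial-time computable Boolean combination of semidefinite feasibility problems. This rules out criteria built from polynomially many conditions of SRCQ type. The separation between Theorem \ref{th-easy}(ii) and Theorem \ref{th-hard}(ii) requires only ${\rm P}\ne{\rm NP}$.

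Linear convergence theorems such as \cite{HSZ2018} assume calmness of the KKT mapping at the limit of the iterates. Theorem \ref{th-hard}(ii) shows that it is hard to verify this hypothesis for all possible limits. Also, by homogeneity, Proposition \ref{second} shows that it is $\AR$-complete to decide whether every matrix has a unique best spectral norm approximation from a given rational subspace.
\end{remark}

Our last theorem concerns the problem
\begin{equation}\label{nuc}
\min\{\|X\|_*\mid\cB X=b\},
\end{equation}
where $\cB$ is onto and only $b$ is perturbed. By \cite[Remark 3.9]{NPVV2026}, isolated calmness of its solution mapping is equivalent to stable recovery. This means that Tikhonov regularization, with parameter proportional to the noise level, recovers $\oX$ with an error of the order of the noise.

\begin{theorem}\label{th-nuc}
Given rational data and a rational KKT point of (\ref{nuc}), it is $\AR$-complete to decide whether the solution mapping is isolated calm at $b$ for $\oX$. This remains true when $\oX$ is the unique solution and the given multiplier is strictly complementary.
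\end{theorem}
\begin{proof}
Membership follows as for (P1), since $S\in\partial\|\cdot\|_*(X)$ means that $\|S\|_2\le1$ and $\|X\|_*\le\langle S,X\rangle$. For hardness, take $M(x)\in\Re^{m\times p}$ as in Section 3. Put $\oX={\rm Diag}(I_p,0_{m\times m})$ and $b=\cB\oX$, where $\cB$ is a rational surjection with kernel
\[
\cL'=\left\{\begin{pmatrix}-(m-1)\sigma I_p&M(x)^T\\ M(x)&p\sigma I_m\end{pmatrix}\ \middle|\ \sigma\in\Re,\ x\in\Re^m\right\}.
\]
The subgradients of the nuclear norm at $\oX$ are the matrices ${\rm Diag}(I_p,W)$ with $\|W\|_2\le1$ \cite{Watson1992}. Such a matrix is orthogonal to $\cL'$ exactly when $\tr W=m-1$. The choice $W=(1-1/m)I_m$ is strictly complementary. It forces every solution to vanish outside the upper left block, so $\oX$ is the unique solution. We show that isolated calmness fails if and only if (\ref{quad}) is solvable.

Let $x$ be a unit solution of (\ref{quad}) and put $G=M(x)$. The matrix
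\[
X_t=\begin{pmatrix}I_p&tG^T\\ tG&t^2GG^T\end{pmatrix}
\]
is positive semidefinite and annihilates $(0,x)$. Hence ${\rm Diag}(I_p,I_m-xx^T)$ is a subgradient at $X_t$, and it is orthogonal to $\cL'$. So $X_t$ is optimal for the right-hand side $\cB X_t$. Since $\|\cB X_t-b\|=o(t)$ and $\|X_t-\oX\|\ge t\|G\|$, isolated calmness fails.

Conversely, suppose that it fails. Then there are matrices $X^k$, with subgradients $S^k$ orthogonal to $\cL'$, such that $0<t_k:=\|X^k-\oX\|\to0$ and $\|\cB X^k-b\|=o(t_k)$. We may assume that
\[
(X^k-\oX)/t_k\to D\in\cL'\setminus\{0\},\qquad S^k\to{\rm Diag}(I_p,W),
\]
where $\|W\|_2\le1$ and $\tr W=m-1$. Let $(\sigma,x)$ be the parameters of $D$. The inequality $\|X^k\|_*-\|\oX\|_*\le\langle S^k,X^k-\oX\rangle$ shows that the directional derivative of the nuclear norm at $\oX$ along $D$ is at most zero. This derivative equals $-(m-1)p\sigma+mp|\sigma|$. Thus $\sigma=0$ and $G:=M(x)\ne0$.

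The matrices $S^k(X^k)^T$ and $(S^k)^TX^k$ are symmetric. Omitting the index $k$, their off-diagonal blocks give
\begin{align*}
S_{21}X_{11}^T+S_{22}X_{12}^T&=X_{21}S_{11}^T+X_{22}S_{12}^T,\\
S_{12}^TX_{11}+S_{22}^TX_{21}&=X_{12}^TS_{11}+X_{22}^TS_{21}.
\end{align*}
Dividing by $t_k$, we obtain $S_{21}^k/t_k\to(I-W)G$ and $(S_{12}^k)^T/t_k\to(I-W^T)G$. Since $\langle S^k,D\rangle=0$, it follows that
\[
\langle(2I-W-W^T)G,G\rangle=0.
\]
The matrix $2I-W-W^T$ is positive semidefinite and has trace $2$. Hence $G^Tu=0$ for some $u\ne0$, that is, $\gamma=0$. By Proposition \ref{pencil}(i), the system (\ref{quad}) is solvable.
\end{proof}

\section{Conclusion}
For problem (\ref{p}), the cost of verifying stability depends on whether the multipliers are included. Robust isolated calmness of the KKT mapping amounts to one strict linear matrix inequality. The same property of the solution mapping requires the SOSC at all multipliers and is $\AR$-complete, as are tilt stability, local uniqueness and Lipschitz stability.

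Several questions remain. Theorem \ref{th-easy}(iii) covers only equality constraints and property (P1), and we do not know whether bounded multiplicity also makes the other cases tractable. Our hard instances for (P4) have $\oX=0$, so the complexity of Lipschitz stability at nonzero solutions is not settled here.

\begin{thebibliography}{99}
\small

\bibitem{BS00} Bonnans, J.F., Shapiro, A.:
Perturbation Analysis of Optimization Problems. Springer, New York (2000)

\bibitem{BC2009} B\"urgisser, P., Cucker, F.:
Exotic quantifiers, complexity classes, and complete problems. Found. Comput. Math. \textbf{9}, 135--170 (2009)

\bibitem{CS2008} Chan, Z.X., Sun, D.F.:
Constraint nondegeneracy, strong regularity, and nonsingularity in semidefinite programming. SIAM J. Optim. \textbf{19}, 370--396 (2008)

\bibitem{Coxson1994} Coxson, G.E.:
The P-matrix problem is co-NP-complete. Math. Program. \textbf{64}, 173--178 (1994)

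\bibitem{CHNS2024} Cui, Y., Hoheisel, T., Nghia, T.T.A., Sun, D.F.:
Lipschitz stability of least-squares problems regularized by functions with $\mathcal C^2$-cone reducible conjugates. arXiv:2409.13118 (2024)

\bibitem{CS2018} Cui, Y., Sun, D.F.:
A complete characterization of the robust isolated calmness of nuclear norm regularized convex optimization problems. J. Comput. Math. \textbf{36}, 441--458 (2018)

\bibitem{Ding2017} Ding, C.:
Variational analysis of the Ky Fan $k$-norm. Set-Valued Var. Anal. \textbf{25}, 265--296 (2017)

\bibitem{DSZ2017} Ding, C., Sun, D.F., Zhang, L.W.:
Characterization of the robust isolated calmness for a class of conic programming problems. SIAM J. Optim. \textbf{27}, 67--90 (2017)

\bibitem{EDA2024} Everink, J.M., Dong, Y., Andersen, M.S.:
The geometry and well-posedness of sparse regularized linear regression. arXiv:2409.03461 (2024)

\bibitem{GJ1979} Garey, M.R., Johnson, D.S.:
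Computers and Intractability. Freeman, San Francisco (1979)

\bibitem{GM2015} Gfrerer, H., Mordukhovich, B.S.:
Complete characterizations of tilt stability in nonlinear programming under weakest qualification conditions. SIAM J. Optim. \textbf{25}, 2081--2119 (2015)

\bibitem{GLS1988} Gr\"otschel, M., Lov\'asz, L., Schrijver, A.:
Geometric Algorithms and Combinatorial Optimization. Springer, Berlin (1988)

\bibitem{HSZ2018} Han, D.R., Sun, D.F., Zhang, L.W.:
Linear rate convergence of the alternating direction method of multipliers for convex composite programming. Math. Oper. Res. \textbf{43}, 622--637 (2018)

\bibitem{HL2013} Hillar, C.J., Lim, L.-H.:
Most tensor problems are NP-hard. J. ACM \textbf{60}, Article 45 (2013)

\bibitem{Klatte2000} Klatte, D.:
Upper Lipschitz behavior of solutions to perturbed $C^{1,1}$ programs. Math. Program. \textbf{88}, 285--311 (2000)

\bibitem{MNR2015} Mordukhovich, B.S., Nghia, T.T.A., Rockafellar, R.T.:
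Full stability in finite-dimensional optimization. Math. Oper. Res. \textbf{40}, 226--252 (2015)

\bibitem{MS2019} Mordukhovich, B.S., Sarabi, M.E.:
Criticality of Lagrange multipliers in variational systems. SIAM J. Optim. \textbf{29}, 1524--1557 (2019)

\bibitem{MK1987} Murty, K.G., Kabadi, S.N.:
Some NP-complete problems in quadratic and nonlinear programming. Math. Program. \textbf{39}, 117--129 (1987)

\bibitem{NP2026} Nghia, T.T.A., Pham, H.N.:
Isolated calmness in regularized convex optimization. arXiv:2601.18038 (2026)

\bibitem{NPVV2026} Nghia, T.T.A., Pham, H.N., Vo, N.V., Vu, K.V.H.:
Isolated calmness of regularized linear inverse problems. arXiv:2609.06238 (2026)

\bibitem{PR1998} Poliquin, R.A., Rockafellar, R.T.:
Tilt stability of a local minimum. SIAM J. Optim. \textbf{8}, 287--299 (1998)

\bibitem{Ramana1997} Ramana, M.V.:
An exact duality theory for semidefinite programming and its complexity implications. Math. Program. \textbf{77}, 129--162 (1997)

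\bibitem{Renegar1992} Renegar, J.:
On the computational complexity and geometry of the first-order theory of the reals, Parts I--III. J. Symbolic Comput. \textbf{13}, 255--352 (1992)

\bibitem{Rob1982} Robinson, S.M.:
Generalized equations and their solutions, part II: applications to nonlinear programming. Math. Program. Study \textbf{19}, 200--221 (1982)

\bibitem{Schaefer2013} Schaefer, M.:
Realizability of graphs and linkages. In: Pach, J. (ed.) Thirty Essays on Geometric Graph Theory, 461--482. Springer, New York (2013)

\bibitem{SS2017} Schaefer, M., \v{S}tefankovi\v{c}, D.:
Fixed points, Nash equilibria, and the existential theory of the reals. Theory Comput. Syst. \textbf{60}, 172--193 (2017)

\bibitem{TT1998} Toh, K.C., Trefethen, L.N.:
The Chebyshev polynomials of a matrix. SIAM J. Matrix Anal. Appl. \textbf{20}, 400--419 (1998)

\bibitem{Watson1992} Watson, G.A.:
Characterization of the subdifferential of some matrix norms. Linear Algebra Appl. \textbf{170}, 33--45 (1992)

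\bibitem{YCZ2024} Yin, Z., Chen, X., Zhang, J.:
The robust isolated calmness of spectral norm regularized convex matrix optimization problems. arXiv preprint (October 2024)

\end{thebibliography}

\end{document}
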